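\documentclass[prl,aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\br}{{\bf r}}
\newcommand{\bk}{{\bf k}}
\newcommand{\bu}{{\bf u}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bv}{{\bf v}}

\begin{document}

\title{Capacity versus resolution in attractor neural networks:\\
an elementary proof of the logarithmic law, and its range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Battista and Monasson predicted that the number of $D$-dimensional maps
a recurrent network can store, per neuron, decays as $(\log p)^{-D}$ when
each map is sampled at $p$ positions. Their derivation uses replicas, a
random-matrix resolvent and a Gaussian approximation of the activity
patterns. We give a short, rigorous proof of this law for the Gaussian
patterns of their theory, in every dimension and with the exact
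prefactor. It reduces storage to a single least-squares residual, which
we obtain from the trace of a projector. We also prove that the Gaussian
approximation cannot be removed: for the original binary patterns the
law is false, and the capacity decays at least as a power of $p$.
\end{abstract}
\maketitle

%% Introduction

A population of neurons can hold a continuous variable in memory if its
stable activity states trace out a manifold \cite{Amari}. Models of
hippocampal place cells ask one network to hold many such manifolds, or
maps, one for each environment \cite{Samso,Battaglia,Rosay}. Finer maps
put more constraints on the same synapses, and one would like to know
how many maps must be given up in exchange for resolution.

Battista and Monasson \cite{BM} posed the question as follows. There are
$N$ neurons and $L$ maps, each a copy of the unit torus of dimension
$D$. In map $\ell$, neuron $j$ has a place field (PF), a ball of radius
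$r_c<\frac12$ and volume $\phi_0$. We set $\sigma_j(\ell,\br)=1$ if
$\br$ lies in this ball, and $0$ otherwise. In every map $p$ positions
are prescribed, which gives a resolution $\epsilon=p^{-1/D}$. All PF
centers and positions are independent and uniform. For neuron $i$, each
prescribed position defines a signed pattern
$\xi_j=(2\sigma_i-1)\sigma_j$, $j\ne i$. The neuron \emph{stores} its
$pL$ patterns if some coupling vector $W$ satisfies
\begin{equation}\label{store}
W\cdot\xi>0\quad\text{for all of them},
\end{equation}
and the network stores the maps if all its neurons do. Throughout,
$N\to\infty$ with $p$ fixed and $L/N\to\alpha>0$, and ``w.h.p.'' means
with probability tending to one in this limit. The critical capacity
$\alpha_c(p)$ is the load at which storage is lost. The main result of
Ref.~\cite{BM}, Eq.~(10) there, is that as $p\to\infty$
\begin{equation}\label{law}
\alpha_c(p)\sim\alpha^*(p)=A\,\frac{\phi_0^{-(D-1)}}{(\log p)^D}\ .
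\end{equation}

This law is derived within a \emph{quenched PF theory}, which keeps the
centers fixed, discards the cumulants of the patterns beyond the second,
and averages the first two moments over the maps (Ref.~\cite{BM},
Supplemental Sec.~II.C). Let $\Gamma(\br)$ be the overlap volume of two
PFs with centers $\br$ apart, and $\mathcal C_{jk}$ the overlap of the
PFs of $j$ and $k$, averaged over the maps. The theory amounts to
replacing the patterns of neuron $i$, given the centers, by $pL$
independent Gaussian vectors with moments
\begin{equation}\label{gauss}
\E\,\xi_j=2\,\mathcal C_{ij}-\phi_0\ ,\qquad
\E\,\xi_j\xi_k=\mathcal C_{jk}\ .
\end{equation}
We call these the \emph{Gaussian patterns}, and the original ones the
\emph{binary patterns}.

%% Problems with current theory

Two points remain unsettled. First, even for Gaussian patterns, the
route to (\ref{law}) is long and not rigorous. It runs through a replica
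calculation \cite{Gardner,Monasson93}, a saddle point in five variables,
and the resolvent of $\mathcal C$, which is the subject of a separate
paper \cite{BMspec}. Shorter cavity derivations exist for related
capacity problems \cite{Clark}, but we know of no other derivation of
(\ref{law}). Secondly, Ref.~\cite{BM} expects the Gaussian approximation
to become exact at large $p$, on heuristic grounds.

%% Overview

In this Letter we address both points. We prove (\ref{law}) for Gaussian
patterns, without replicas and without the spectral density of
$\mathcal C$. We do not prove it for binary patterns: we show that it is
false for them. Proofs of all intermediate statements are in the
Supplemental Material (SM).

To state the prefactor, let $\omega_D$ be the volume of the unit ball,
and
\begin{gather}
I=\int_{\mathbb R^D}\frac{d\bu}{1+|\bu|^{D+1}}\ ,\qquad
b=\frac1\pi\int_0^\pi(\sin\theta)^{\frac{2D}{D+1}}\,d\theta\ ,\nonumber\\
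A=\frac{\pi^{2D}\,\omega_D^{D-1}}{8^D\,(I\,b)^{D+1}}\ .\label{A}
\end{gather}
If $D=1$ and $\phi_0$ is rational with denominator $q$, the average $b$
is to be replaced by $\frac1q\sum_{j=1}^q|\sin\pi j\phi_0|$.

\smallskip\noindent{\bf Theorem 1 (Gaussian patterns).}
{\it Fix $D\ge1$, $r_c$ and $0<\eta<1$, and let $p$ be large enough. If
$\alpha\le(1-\eta)\alpha^*(p)$, then w.h.p.\ every neuron stores its
patterns. If $\alpha\ge(1+\eta)\alpha^*(p)$, then w.h.p.\ none does.}
\smallskip

The value $8^{-D}I^{-(D+1)}$ given for $A$ in Ref.~\cite{BM} comes from
a dimensional estimate of the Fourier coefficients $\hat\Gamma(\bk)$.
The extra factors in (\ref{A}) account for their true amplitude and
their oscillations.

%% Proof

The proof starts from a change of basis. Condition (\ref{store}) is
unaffected by invertible linear maps. If the Gaussian patterns of neuron
$i$ have an invertible covariance, we may therefore take them to be
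standard Gaussian vectors of $\mathbb R^{N-1}$, shifted by some
$x_i\ge0$ along the first axis. To identify $x_i$, we evaluate
$\mathcal E_i=\min_W\E(1-W\cdot\xi)^2$ in both bases. In the new basis
it is $\min_W[(1-x_iW_1)^2+|W|^2]=1/(1+x_i^2)$. In the old one it
depends only on the moments (\ref{gauss}), which are those of a binary
pattern at a uniform map and position. Since $(2\sigma_i-1)^2=1$,
\begin{equation}\label{resid}
\frac1{1+x_i^2}=\mathcal E_i
=\min_W\Big\|\,2\sigma_i-1-\sum_{j\ne i}W_j\sigma_j\Big\|^2 ,
\end{equation}
where $\|f\|^2=\frac1L\sum_\ell\int f(\ell,\br)^2d\br$. All that matters
is thus how well the other neurons predict neuron $i$ by least squares.

Three statements now suffice. The first says that shifted Gaussian
patterns can be stored up to roughly $e^{x^2/2}$ patterns per coupling.
We write $H(x)$ for the standard Gaussian tail probability.

\smallskip\noindent{\bf Lemma 1} (SM, Sec.~I.B).
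{\it Take $M$ independent standard Gaussian vectors of $\mathbb R^n$,
shifted by $x>0$ along the first axis, with $M/n\to\beta>0$. Except with
probability $e^{-cn}$, locally uniformly in $x$, they cannot be stored
if
\begin{equation}\label{no}
\beta\,H(x)>1\ ,
\end{equation}
and they can be stored if $x>1$ and
\begin{equation}\label{yes}
\beta\,\log(e+\beta)\,e^{-(x-1)^2/2}<c_0\ ,
\end{equation}
where $c_0>0$ is an absolute constant.}
\smallskip

The exact threshold for shifted Gaussian data is known from Gordon's
minimax inequality \cite{Mignacco}. We do not need it, since the crude
bounds above already have the same logarithm to leading order.

The second statement gives the residual. Let $\delta=\delta(\alpha)>0$
be the root of
\begin{equation}\label{delta}
\sum_{\bk\in\mathbb Z^D\setminus\{0\}}
\frac{\hat\Gamma(\bk)}{\delta+\hat\Gamma(\bk)/\alpha}=1\ .
\end{equation}
The $\hat\Gamma(\bk)$ are the squared moduli of the Fourier coefficients
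of a PF. Infinitely many are nonzero, and their sum over $\bk\ne0$ is
$\phi_0(1-\phi_0)$. Hence the root exists, is unique, increases with
$\alpha$, and is less than $\frac14$. Equation (\ref{delta}) is Eq.~(9)
of Ref.~\cite{BM} at $U=0$, with $g=1/\delta$; here it is derived
directly.

\smallskip\noindent{\bf Lemma 2} (SM, Sec.~I.C).
{\it W.h.p.\ all $N$ covariances are invertible, and
$\max_i|\mathcal E_i-4\delta(\alpha)|\to0$ in probability.}

\smallskip\noindent{\bf Lemma 3} (SM, Sec.~I.D).
{\it As $\alpha\to0$,}
\begin{equation}\label{small}
\big(8\,\delta(\alpha)\big)^D\sim\alpha\,\phi_0^{D-1}/A\ .
\end{equation}

Theorem 1 follows. By (\ref{resid}) and Lemma 2, all the $x_i$ converge
uniformly to $x=(1/(4\delta)-1)^{1/2}$. We condition on the centers and
apply Lemma 1 with $\beta=\alpha p$; its exponentially small error
allows a union bound over the neurons. At $\alpha=(1\pm\eta)\alpha^*(p)$,
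Lemma 3 gives
\[
\tfrac12x^2\sim(1\pm\eta)^{-1/D}\log p\ ,\qquad\beta=p^{1+o(1)}\ .
\]
The left sides of (\ref{no}) and (\ref{yes}) are then both of the form
$p^{\,1-(1\pm\eta)^{-1/D}+o(1)}$, which tends to infinity for the upper
sign and to zero for the lower one. Both increase with $\alpha$ (the
second as long as $x>1$), so the other loads are covered too.
\hfill$\square$

\smallskip
We now return to the binary patterns, for which the outcome is
different.

\smallskip\noindent{\bf Theorem 2 (binary patterns;} SM, Sec.~II{\bf).}
{\it (a) Let $D\ge2$, fix $r_c$, and let $p$ be large enough. If
$\alpha\ge p^{-1/(7D)}$, then w.h.p.\ a given neuron does not store its
patterns.

(b) Let $D=1$ and $p\ge2$. The probability that the network stores the
maps has upper limit at most $e^{-\alpha p(p-1)/14}$.}
\smallskip

At any fixed multiple of $\alpha^*(p)$, the probability that the binary
network stores the maps therefore vanishes as $N\to\infty$ and then
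$p\to\infty$, in every dimension. The argument for the Gaussian
approximation in Ref.~\cite{BM} concerns typical values of $W\cdot\xi$.
Storage is decided by the smallest values, which occur near the edge of
the PF. There, nearly identical inputs call for opposite outputs, and
the moments (\ref{gauss}) do not record this.

%% Discussion

Several questions are left open. First, the exponent in Theorem 2(a) is
not optimized, and we do not determine the true decay. Secondly, the
obstruction in Theorem 2(b) comes from rare defects, each affecting one
neuron. A logarithmic law for a \emph{single} neuron with binary patterns
in $D=1$ is neither proved nor excluded here. Finally, Theorem 2 is
asymptotic. It does not contradict the agreement between theory and
simulations reported in Ref.~\cite{BM} at moderate $p$, and it would be
useful to locate the resolution at which the two separate.

\clearpage
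\onecolumngrid
\setcounter{secnumdepth}{3}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large Supplemental Material\end{center}

\section{Gaussian patterns: proof of the logarithmic law}

\subsection{Standard tools}

We use three textbook facts.
\begin{itemize}
\item[(F1)] \emph{Cover--Wendel formula} \cite{Wendel,Cover}. If $m$
independent vectors of $\mathbb R^n$ are drawn from an even density,
they lie in a common open half-space through the origin with probability
$\mathbb P\big(\mathrm{Bin}(m-1,\frac12)<n\big)$.

\item[(F2)] \emph{Random matrices on a small subspace}
(\cite{Vershynin}, Theorem 4.6.1). Let $Z$ have $m$ rows and i.i.d.\
centered subgaussian entries of unit variance. There is $c>0$, depending
only on their law, such that on any fixed subspace of dimension at most
$cm$ we have $\frac12\sqrt m\,|w|\le|Zw|\le\frac32\sqrt m\,|w|$ for all
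$w$, except with probability $2e^{-cm}$.

\item[(F3)] \emph{Efron--Stein inequality} (\cite{BLM}, Theorem 3.1).
Let $S$ be a bounded function of independent variables, and $S^{(a)}$
its value when variable $a$ is resampled. Then
$\Var S\le\sum_a\E(S-S^{(a)})_+^2$.
\end{itemize}
We also need a fourth-moment form of (F3):
\begin{equation}\label{fourth}
\sum_a(S-S^{(a)})^2\le\nu\ \text{ surely}
\quad\Longrightarrow\quad\E(S-\E S)^4\le5\nu^2\ .
\end{equation}
Indeed, taking $\E S=0$, (F3) gives $\E S^2\le\nu$. Applied to $S^2$,
with $(s^2-s'^2)_+\le2|s||s-s'|$, it gives
$\Var S^2\le4\nu\,\E S^2\le4\nu^2$.

\subsection{Storage of shifted Gaussian patterns (Lemma 1)}

\subsubsection{Impossibility above the threshold}

Let $\varphi$ be the standard Gaussian density. The density
$\varphi(\xi-x{\bf e}_1)$ of a pattern is at least the even function
$\min_\pm\varphi(\xi\pm x{\bf e}_1)$, whose integral is $2H(x)$. We may
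thus generate each pattern by tossing a coin and, with probability
$2H(x)$, drawing from a fixed even density. If $\beta H(x)>1$, there is
$\zeta>0$ such that more than $(2+\zeta)n$ patterns are drawn in this
way, except with exponentially small probability. By (F1), these
patterns alone can be stored only with exponentially small probability.
(For related bounds in terms of half-space depth, see Ref.~\cite{HLO}.)

\subsubsection{Storage below the threshold}

Write $\xi^\mu=(t_\mu,z^\mu)$, and let $Z$ be the $(n-1)\times M$
standard Gaussian matrix with columns $z^\mu$. If storage fails, the
origin lies in the convex hull of the patterns. There is then a nonzero
$\lambda\ge0$ with $\sum_\mu\lambda_\mu t_\mu=0$ and $Z\lambda=0$. The
first equation will force $\lambda$ to be concentrated on few
coordinates, and the second will force it to be spread out.

For $x>1$,
$\E(1-t_\mu)_+^2=\int_0^\infty u^2\varphi(u+x-1)\,du
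\le\frac12e^{-(x-1)^2/2}$. By Cauchy--Schwarz and Chernoff's bound,
except with exponentially small probability,
\begin{equation}\label{conc}
|\lambda|_1^2=\Big(\sum_\mu\lambda_\mu(1-t_\mu)\Big)^2
\le|\lambda|^2\sum_\mu(1-t_\mu)_+^2
\le|\lambda|^2\,M\,e^{-(x-1)^2/2}\ .
\end{equation}

That kernel vectors are spread out goes back to Kashin, Garnaev and
Gluskin \cite{Kashin}; we include the short argument of
Refs.~\cite{CRT,BDDW}. Put $s=\lfloor c_1n/\log(e+\beta)\rfloor$. For
large $n$, the coordinate sets of size $\min(s,M)$ number at most
$\exp[c_1(3+\log\frac1{c_1})n]$. If $c_1$ is a small absolute constant,
the bounds of (F2) therefore hold for all vectors with at most $s$
nonzero entries, except with exponentially small probability. Order the
entries of $\lambda$ decreasingly, and cut them into blocks
$\lambda^{(1)},\lambda^{(2)},\dots$ of $s$ entries. Then
$|\lambda^{(j+1)}|\le|\lambda^{(j)}|_1/\sqrt s$, while $Z\lambda=0$
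gives $|\lambda^{(1)}|\le3\sum_{j\ge2}|\lambda^{(j)}|$. Hence
$|\lambda|\le4|\lambda|_1/\sqrt s$.

With (\ref{conc}) this yields $s\le16Me^{-(x-1)^2/2}$, which contradicts
(\ref{yes}) for $c_0=c_1/16$ and large $n$. In both parts the estimates
are uniform under small changes of $x$. \hfill$\square$

\subsection{Computation of the residual (Lemma 2)}

We work in the Hilbert space with the norm of (\ref{resid}). The
functions $f_j=\sigma_j-\phi_0$ are i.i.d.\ centered random vectors with
$\|f_j\|\le1$, and their restrictions to different maps are independent.
Their covariance operator $\Lambda$ thus acts on each map by convolution
with $(\Gamma-\phi_0^2)/L$. Apart from zeros, its eigenvalues are the
$\hat\Gamma(\bk)/L$, $\bk\ne0$, each repeated $L$ times. In particular
$\|\Lambda\|\le1/L$.

Let $Q_i$ project on the orthogonal complement of the $f_j$, $j\ne i$,
and set
\[
d_i^2=\|Q_if_i\|^2\ ,\qquad\delta_N=\E\,d_i^2=\E\Tr(Q_i\Lambda)\ .
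\]
The trace is at least the sum of the eigenvalues of $\Lambda$ after the
$N$ largest are removed. Since infinitely many $\hat\Gamma(\bk)$ are
positive, $\delta_N$ is bounded below by a positive constant depending
on $\alpha$.

\subsubsection{Concentration}

Let $Q$ be a fixed orthogonal projector. Resampling the center of $f_i$
in map $\ell$ adds to $f_i$ a function supported on that map, of squared
norm at most $1/L$. This changes $\|Qf_i\|^2$ by at most
$2\|(Qf_i)_\ell\|/\sqrt L+1/L$, where the subscript denotes restriction
to map $\ell$. The squares of these changes sum to at most $10/L$. By
(\ref{fourth}),
\begin{equation}\label{quad}
\E\big(\|Qf_i\|^2-\Tr(Q\Lambda)\big)^4=O(N^{-2})\ ,
\quad\text{uniformly in }Q\ .
\end{equation}
Next, adding one vector to a span lowers the corresponding trace
$\Tr(Q\Lambda)$ by an amount in $[0,1/L]$. Resampling one $f_j$ thus
changes $\Tr(Q_i\Lambda)$ by at most $1/L$, and (\ref{fourth}) applies
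with $\nu=N/L^2$. As $Q_i$ is independent of $f_i$, Markov's inequality
and a union bound give
\begin{equation}\label{unif}
\max_i|\Tr(Q_i\Lambda)-\delta_N|\to0\ ,\qquad
\max_i|d_i^2-\delta_N|\to0\qquad\text{in probability.}
\end{equation}
In particular the $f_i$ are linearly independent w.h.p. The covariances
of the Gaussian patterns are then invertible: if $W\cdot\xi$ has zero
variance, then $\sum_{j\ne i}W_j\sigma_j$ is a multiple of
$2\sigma_i-1$, and subtracting means shows that $W=0$.

\subsubsection{Trace of the projector}

This step is a leave-one-out argument of the kind used for sample
covariance matrices \cite{SB}, applied to a projector. Fixing the
unknown constant by the trace of a projector is also familiar from
kernel regression \cite{Simon}.

Let $P$ project on the span of all the $f_i$, and let
$B=(\delta_N+N\Lambda)^{-1}$, whose norm stays bounded. When the $f_i$
are linearly independent, the vectors $Q_if_i/d_i^2$ form the dual
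basis, so that
\begin{equation}\label{dual}
\Tr(PB)=\sum_{i=1}^N\frac{\langle f_i,Q_iBf_i\rangle}{d_i^2}\ .
\end{equation}
By (\ref{unif}), the difference between $\frac{\delta_N}N\Tr(PB)$ and
$\frac1N\sum_i\langle f_i,Q_iBf_i\rangle$ tends to zero in probability.
Both quantities are bounded by $\|B\|$, so we may take expectations:
\[
\frac{\delta_N}N\,\E\Tr(PB)=\E\Tr(Q_1B\Lambda)+o(1)
=\Tr(B\Lambda)-\E\Tr(PB\Lambda)+o(1)\ .
\]
The last step holds because $Q_1$ and $1-P$ differ by a projector of
rank at most one, and $\|B\Lambda\|=O(1/L)$. Since
$B(\delta_N/N+\Lambda)=1/N$, this reads
\[
\sum_{\bk\ne0}\frac{\hat\Gamma(\bk)}{\delta_N+N\hat\Gamma(\bk)/L}
=\Tr(B\Lambda)=\frac{\E\Tr P}N+o(1)=1+o(1)\ .
\]
Every limit point of $\delta_N$ therefore solves (\ref{delta}), and
$\delta_N\to\delta(\alpha)$.

\subsubsection{Restoring the mean activity}

Let $Q_i'$ project on the orthogonal complement of the $\sigma_j$,
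$j\ne i$, so that $\mathcal E_i=\|2Q_i'f_i+(2\phi_0-1)Q_i'1\|^2$. The
spans defining $Q_i$ and $Q_i'$ coincide once the constant function $1$
is added to each, hence
$|\Tr(Q_i'\Lambda)-\Tr(Q_i\Lambda)|\le1/L$. By (\ref{quad}) and
(\ref{unif}), $\|Q_i'f_i\|^2\to\delta$ in probability, uniformly in $i$.
Moreover $Q_i'$ annihilates $(N-1)\phi_0+\sum_{j\ne i}f_j$, so
\[
\max_i\|Q_i'1\|\le\frac{1+\|\sum_jf_j\|}{(N-1)\phi_0}\to0
\quad\text{in probability,}
\]
because $\E\|\sum_jf_j\|^2\le N$. Thus $\mathcal E_i\to4\delta$
uniformly in $i$. \hfill$\square$

\subsection{Behavior of the residual at small load (Lemma 3)}

Put $y=1/(\alpha\delta)$, which exceeds $4/\alpha$ and so tends to
infinity. Equation (\ref{delta}) becomes $1/\alpha=\sum_\bk T(\bk)$,
where $T=y\hat\Gamma/(1+y\hat\Gamma)$ for $\bk\ne0$ and $T(0)=0$. The
Fourier transform of a ball and the asymptotics of Bessel functions
(\cite{SW}, Chap.~IV) give
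\[
\hat\Gamma(\bk)=\frac{r_c^D}{|\bk|^D}\,J_{D/2}(2\pi r_c|\bk|)^2
=\frac{\gamma}{|\bk|^{D+1}}
\Big[\cos^2\Big(2\pi r_c|\bk|-\frac{(D+1)\pi}4\Big)+O(|\bk|^{-1})\Big],
\qquad\gamma=\frac{r_c^{D-1}}{\pi^2}\ .
\]
With $R=(\gamma y)^{1/(D+1)}$, we claim that
\begin{equation}\label{riemann}
\sum_\bk T(\bk)\sim I\,b\,R^D\ .
\end{equation}
This is a Riemann sum with a rapidly varying phase, which we average
along one axis. For every integer $q\ge1$,
\[
R^{-D}\sum_\bk T(\bk)=\int d\bu\ \frac1q\sum_{j=1}^q
T\big(\lfloor R\bu\rfloor+j{\bf e}_1\big)\ .
\]
For $R\ge q$ the integrand is at most a constant times
$1/(1+|\bu|^{D+1})$. At fixed $\bu\ne0$ and $q$, it equals
\[
\frac1q\sum_{j=1}^q\psi\big(\bu,\theta+2\pi r_c\,j\,u_1/|\bu|\big)+o(1)
\quad(R\to\infty)\ ,\qquad
\psi(\bu,\theta)=\frac{\cos^2\theta}{|\bu|^{D+1}+\cos^2\theta}\ ,
\]
for a phase $\theta$ depending on $R$ and $\bu$. If $D\ge2$, or if $D=1$
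and $\phi_0=2r_c$ is irrational, then $2r_cu_1/|\bu|$ is irrational for
almost every $\bu$. By Weyl's equidistribution theorem, the average over
$j$ then tends, as $q\to\infty$ and uniformly in $\theta$, to
$\frac1\pi\int_0^\pi\psi(\bu,\theta')\,d\theta'$. We let $R\to\infty$
and then $q\to\infty$, by dominated convergence. Since
$\int\psi(\bu,\theta)\,d\bu=I\,|\cos\theta|^{2D/(D+1)}$, we obtain
(\ref{riemann}). If $D=1$ and $\phi_0$ is rational, we take for $q$ its
denominator. As $\hat\Gamma(k)=\sin^2(\pi k\phi_0)/(\pi k)^2$, the
average over $j$ covers one period exactly, and (\ref{riemann}) holds
with the discrete value of $b$.

Finally, $1/\alpha\sim Ib\,(\gamma/(\alpha\delta))^{D/(D+1)}$ gives
$\delta^D\sim(Ib)^{D+1}\gamma^D\alpha$. This is (\ref{small}), because
$\gamma^D=\pi^{-2D}(\phi_0/\omega_D)^{D-1}$. \hfill$\square$

\section{Binary patterns: failure of the logarithmic law}

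This section is not used in the proof of Theorem 1. It needs one more
general fact.
\begin{itemize}
\item[(F4)] (\cite{BvH}, Corollary 3.12, applied to the symmetric
dilation.) Fix $\rho>0$. A matrix with at most $N$ rows and columns,
whose entries are independent, symmetrically distributed, bounded by $1$
and of variance at most $\rho$, has norm at most $C\sqrt{\rho N}$ with
probability tending to one as $N\to\infty$. Here $C$ is absolute.
\end{itemize}

\subsection{Case of dimensions $D\ge2$}

The idea is that a storing neuron must have an almost vanishing input
all along the edge of its PF, in most maps, and that $N$ couplings are
too few to achieve this.

Discarding maps only helps storage, so we may assume
$\alpha=p^{-1/(7D)}$, which is small. Set $K=\lceil\alpha^{-3}\rceil$
and $\rho=\alpha^6$. Below, $c,C>0$ depend only on $D$ and $r_c$. For
two fixed points at a small distance $t$, the difference of the
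activities of a neuron is a symmetric variable in $\{0,\pm1\}$, which is
nonzero with probability between $ct$ and $Ct$.

\subsubsection{The input is small on the edge of the PF}

Translate each map so that the PF of the given neuron $i$ is centered at
the origin. On its boundary, choose equally spaced points
$\ba_0,\dots,\ba_K$ along a half great circle, endpoints included. Call
a map \emph{good} if, for every $k$, it has prescribed positions
$\ba_k^+$ inside and $\ba_k^-$ outside the PF, both within $\rho$ of
$\ba_k$. Since $p\rho^D=\alpha^{-D}$, this fails with probability at
most $2(K+1)e^{-c\alpha^{-D}}<\frac14$. W.h.p.\ we can thus select two
disjoint groups of $m=\lfloor L/3\rfloor$ good maps. We condition on the
positions; the centers of the neurons $j\ne i$ remain independent and
uniform.

Suppose that a unit vector $W$ satisfies (\ref{store}), and let
$h_\ell(\br)=\sum_{j\ne i}W_j\sigma_j(\ell,\br)$. In a good map
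$h_\ell(\ba_k^-)<0<h_\ell(\ba_k^+)$, so
$|h_\ell(\ba_k)|\le\max_\pm|h_\ell(\ba_k)-h_\ell(\ba_k^\pm)|$. We apply
(F4) to the $2(K+1)$ matrices with $(\ell,j)$ entry
$\sigma_j(\ell,\ba_k)-\sigma_j(\ell,\ba_k^\pm)$. W.h.p., every such $W$
satisfies
\begin{equation}\label{edge}
\sum_{\ell\ \rm selected}h_\ell(\ba_k)^2\le C\rho N\qquad(k=0,\dots,K)\ .
\end{equation}
Define two independent matrices, $X$ from the first group of maps and
$Y$ from the second:
\[
X_{(\ell,k),j}=\sigma_j(\ell,\ba_k)-\sigma_j(\ell,\ba_{k-1})
\quad(1\le k\le K)\ ,\qquad
Y_{\ell,j}=\sigma_j(\ell,\ba_K)-\sigma_j(\ell,\ba_0)\ .
\]
Then (\ref{edge}) gives
\begin{equation}\label{XY}
|XW|^2\le CK\rho N\le C\alpha^3N\ ,\qquad|YW|^2\le C\alpha^6N\ .
\end{equation}

\subsubsection{The first group confines $W$ near a small subspace}

Each column of $X$ consists of $m$ independent copies of a centered
vector $\bv\in\{0,\pm1\}^K$, and the columns are independent. A
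Euclidean ball meets a circle in an arc, and boundedly many periodic
copies of a PF meet our circle, so $|\bv|_1\le C$. Each $v_k$ is nonzero
with probability between $c/K$ and $C/K$. Hence $\tau=\E|\bv|^2\ge c$
and, for an independent copy $\bv'$,
\[
\E(\bv\cdot\bv')^2\le C\,\E|\bv\cdot\bv'|
\le C\sum_k\mathbb P(v_k\ne0)^2\le C/K\ .
\]
Summing the variances of the entries, we get for large $N$, in Frobenius
norm,
\[
\E\,\Big\|\frac{X^{\sf T}X}m-\tau\,{\rm Id}\Big\|_F^2
\le C\Big(\frac Nm+\frac{N^2}{Km}\Big)\le C\alpha^2N\ .
\]
Let $V$ be the span of the eigenvectors of $X^{\sf T}X/m$ with
eigenvalue below $\tau/2$. The last bound gives
$\E\dim V\le C\alpha^2N$. By interlacing, resampling one column changes
$\dim V$ by at most one, so its variance is at most $N$ by (F3). Thus
$\dim V\le C\alpha^2N\le C\alpha m$ w.h.p. Write $W=w+w'$ with $w\in V$
and $w'\perp V$. Since $|XW|^2\ge\frac12\tau m|w'|^2$, (\ref{XY}) gives
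$|w'|\le C\alpha$, and so $|w|\ge\frac12$.

\subsubsection{The second group excludes this subspace}

The matrix $Y$ is independent of $V$. Its entries are i.i.d., symmetric
and bounded, with a nondegenerate law that does not depend on $\alpha$.
For small $\alpha$, (F2) gives $|Yw|\ge c\sqrt m$ w.h.p., while (F4)
gives $\|Y\|\le C\sqrt N$. Therefore
\[
|YW|\ge\big(c\sqrt\alpha-C\alpha\big)\sqrt N\ ,
\]
which contradicts (\ref{XY}) when $\alpha$ is small. This proves
Theorem 2(a). \hfill$\square$

\subsection{Case of dimension $D=1$}

Suppose that the activities at two prescribed positions differ in
exactly one neuron. That neuron receives the same input at both and must
give opposite outputs, so the network does not store the maps.

In a given map, each pair of positions is at a distance in $[1/N,2/N]$
with probability $2/N$, and these events are pairwise independent. By
inclusion--exclusion, such a pair exists with probability
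$p(p-1)/N+O(N^{-2})$. Take the first one, at distance $t$. The number of
neurons that differ between its two positions is binomial with
parameters $N$ and $2t$. It equals one with probability
$2tN\,e^{-2tN}+o(1)\ge4e^{-4}+o(1)>\frac1{14}$. The maps being
independent, all of them avoid this defect with probability at most
$\big(1-\frac{p(p-1)}{14N}\big)^L$ for large $N$. This proves
Theorem 2(b). \hfill$\square$

\end{document}
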